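# Causal Bounds and Other Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrument $A$ can be used to bound the causal effect of a binary exposure $B$ on an outcome $C$ when the only data are on $(B,A)$ and $(C,A)$. The same instrument has often been studied, in yet other samples, against further outcomes of $B$. We ask whether those studies, which record neither $B$ nor $C$, carry information about the effect of $B$ on $C$, and show that they do. For a binary instrument we find the sharp bounds in closed form. For a general instrument we derive a joint instrumental inequality for the trace norm of the table of associations, and show that its slack bounds the error of an instrumental variable ratio. Our main result determines exactly how far $n$ other outcomes, with risks within $\varepsilon$ of $1/2$, can narrow the bounds from any given study. There is an explicit critical value of $\varepsilon$, of order $n^{-1/2}$. Above it the other outcomes can refute the model, and at it they can collapse the bounds to a point. Pairwise data can therefore identify the average causal effect with an arbitrarily weak instrument, without assuming linearity, monotonicity or homogeneity. This happens in cases where the sharp bounds from joint data on $C$, $B$ and $A$ have width close to 1.

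## 1 Introduction

When an exposure $B$ and an outcome $C$ share an unobserved cause $U$, an instrument $A$ restricts the causal effect of $B$ on $C$ but does not usually determine it. Bounds were given by Robins (1989) and Manski (1990), and the sharp bounds for binary variables by Balke and Pearl (1997) and Dawid (2003). Pearl (1995) showed that the model can be falsified. Sharp bounds are now available for instruments and outcomes with more levels (Richardson and Robins, 2024; Boushehrian et al., 2026). All of these need the joint distribution of $C$ and $B$ given $A$.

Ramsahai (2007, 2012) removed that requirement, deriving bounds and constraints from the distributions of $(B\mid A)$ and $(C\mid A)$ alone. His motivation was Mendelian randomisation, where pairwise studies are plentiful and joint studies are scarce. Trane and Kang (2022) found that these bounds are typically wide in that setting, and that intersecting them over many variants helps little.

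Most of the plentiful studies, however, concern neither $B$ nor $C$. They relate $A$ to other outcomes $C_1,\dots,C_n$. Suppose that $A$ is an instrument for the effect of $B$ on these outcomes too. Should their tables change the bounds for $C$? In a linear model they would not, since the effect on $C$ is already identified. Nor would they if the response of $B$ to $A$ were assumed monotone, since the distribution of compliance types is then fixed by $(B\mid A)$. Without such assumptions the answer changes. Every association between $A$ and an outcome has to pass through the one binary variable $B$. Several different associations can pass through only if $B$ responds to $A$ in much of the population, and this limits how strongly $B$ can depend on $U$.

We make this precise in three ways. In §3 we give the sharp bounds for a binary instrument. In §4 we give a constraint and a bound for any instrument, with a converse up to a factor that does not depend on the size of the table. In §5 we find the narrowest bounds that $n$ other outcomes of a given strength can produce. In the critical case the data force the effect of $A$ on $B$ to be the same at every value of $U$. This is the condition that Wang and Tchetgen Tchetgen (2018) assume in order to identify the average effect, and here it is deduced from the data. In §6 we compare the results with those from trivariate data.

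Other outcomes have been used before, in different ways. Mealli and Pacini (2013) use a secondary outcome, observed jointly with the primary one, to bound effects within compliance types. Zhou et al. (2020) use jointly observed, conditionally independent outcomes in place of an instrument. Chattopadhyay and Chatterjee (2026) use a second trait to help detect invalid instruments in a linear model.

The closest mathematics is in communication theory. If the data on $B$ and $C$ are dropped, our model is the one-bit prepare-and-measure scenario of Gallego et al. (2010), which Diviánszky et al. (2023) relate to Grothendieck's constant. The norm used in §4 is familiar there from Linial and Shraibman (2009) and Lee et al. (2008). The construction in §5 adapts the optimal classical random access code of Ambainis et al. (2008). That literature asks which tables can occur. To our knowledge, what the tables imply for the causal effect on a further outcome has not been studied.

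## 2 Model

Let $A$ take $\ell$ values, let $B,C,C_1,\dots,C_n$ be binary, and let $U$ be arbitrary. We assume that

$$A\perp\!\!\!\perp U,\qquad C\perp\!\!\!\perp A\mid(B,U),\qquad C_j\perp\!\!\!\perp A\mid(B,U)\quad(j=1,\dots,n),$$

and that intervention on $B$ leaves unchanged the distribution of $U$ and that of each outcome given $(B,U)$. Nothing is assumed about the dependence between outcomes. Define the following functions of $U$:

$$\delta_a=P(B=1\mid A=a,U),\quad \eta_b=P(C=1\mid B=b,U),\quad \eta_{bj}=P(C_j=1\mid B=b,U).$$

Put $y=\eta_1-\eta_0$ and $y_j=\eta_{1j}-\eta_{0j}$. The data are $\theta_a=P(B=1\mid A=a)$, $\gamma_a=P(C=1\mid A=a)$ and $\gamma_{aj}=P(C_j=1\mid A=a)$. They may come from $n+2$ separate studies of one population. With $\alpha$ the average causal effect of $B$ on $C$,

$$\theta_a=E\,\delta_a,\qquad \gamma_a=E(\eta_0+\delta_ay),\qquad \gamma_{aj}=E(\eta_{0j}+\delta_ay_j),\qquad \alpha=E\,y. \tag{1}$$

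Any $[0,1]$-valued random variables $\delta_a,\eta_b,\eta_{bj}$ can arise, since we may take $U$ to be their vector. We call such a collection a *model* for the data if it satisfies Eq.(1). The data are *compatible* if they have a model, and the *identified set* consists of the values of $\alpha$ over all models.

Each expression in Eq.(1) is affine in each variable separately, so the attainable vectors form a polytope (Dawid, 2003; Ramsahai, 2007). The identified set is therefore a closed interval, or empty. We write $[\alpha^-,\alpha^+]$ for the identified set when the other outcomes are ignored.

## 3 Bounding Causal Effects with a Binary Instrument

Let $A\in\{1,2\}$. Then $\alpha^-$ and $\alpha^+$ are the maximum and minimum of the two lists of ten terms in Ramsahai (2007, §4). Put

$$\bar\theta=\frac{\theta_1+\theta_2}{2},\qquad \bar\gamma=\frac{\gamma_1+\gamma_2}{2},\qquad D=\max_j|\gamma_{2j}-\gamma_{1j}|.$$

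**Theorem 1.** *The data are compatible if and only if* $\max\{D,|\gamma_2-\gamma_1|\}\le2\min(\bar\theta,1-\bar\theta)$. *In that case the sharp bounds are*

$$\max\left\{\begin{array}{c}\alpha^-\\ D/2-\bar\theta-2\bar\gamma\\ D/2+\bar\theta+2\bar\gamma-3\end{array}\right\}\le\alpha\le\min\left\{\begin{array}{c}\alpha^+\\ 1-\bar\theta+2\bar\gamma-D/2\\ 2+\bar\theta-2\bar\gamma-D/2\end{array}\right\}.$$

The proof is in Appendix A. The other outcomes say exactly that $B$ responds to $A$ in a fraction at least $D$ of the population.

For a rare outcome, with $\bar\gamma$ near 0, the width is at most $1-D+4\bar\gamma$. So an association with any outcome of $B$ can do the work normally done by the association with $B$ itself. There is no gain if $D\le|\theta_2-\theta_1|$. In particular there is none in the two trials analysed by Ramsahai (2007), where the controls had no access to treatment.

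## 4 Constraints for a General Instrument

With two levels, the outcomes can be checked for compatibility one at a time. With more levels they cannot. Treat the exposure as outcome number 0, so that $\gamma_{a0}=\theta_a$ and $y_0=1$. Choose any probability vectors $\pi$ on the levels and $\lambda$ on $\{0,\dots,n\}$, and form the matrix

$$M_{aj}=\sqrt{\pi_a\lambda_j}\,\Big(\gamma_{aj}-\sum_{a'}\pi_{a'}\gamma_{a'j}\Big).$$

In a linear model $M$ has rank at most one. The non-parametric counterpart is a bound on its trace norm $\tau$, the sum of its singular values.

Let $M=P\Sigma Q^{\mathsf T}$ be the singular value decomposition, keeping only the positive singular values. Put $O=PQ^{\mathsf T}$, and $z_a=O_{a0}/\sqrt{\pi_a}$ for $\pi_a>0$. Write $\bar\theta=\sum_a\pi_a\theta_a$, and $\mathrm{Cov}_\pi$ for covariance over the levels.

**Theorem 2.** *Compatible data satisfy*

$$\tau\le\sqrt{\bar\theta(1-\bar\theta)}. \tag{2}$$

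*With* $\sigma^2=\bar\theta(1-\bar\theta)-\tau^2$, *every $\alpha$ in the identified set satisfies*

$$\big|\mathrm{Cov}_\pi(z,\gamma)-\alpha\,\mathrm{Cov}_\pi(z,\theta)\big|\le\sigma\sqrt{1-\alpha^2}. \tag{3}$$

*If $\sigma=0$, $\tau>0$ and $\lambda_0>0$, then* $\alpha=\mathrm{Cov}_\pi(z,\gamma)/\mathrm{Cov}_\pi(z,\theta)$.

The proof is in Appendix B. The ratio is the usual instrumental variable estimand for the score $z$. Neither $z$ nor $\sigma$ involves the data on $C$, so one calculation serves every outcome of interest.

Weak associations accumulate in Eq.(2). Suppose that the $n+1$ columns $\gamma_{\cdot j}$ are uncorrelated under $\pi$, each with standard deviation $\varepsilon$. Uniform $\lambda$ then gives $\tau=\varepsilon\sqrt{n+1}$.

There is a converse. Let $\tau^*$ be the largest value of $\tau$ over all $\pi$ and all $\lambda$ with $\lambda_0=0$. Let $K_G<1.783$ be the real Grothendieck constant.

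**Proposition 3.** *Suppose that $0<\rho\le\gamma_{1j}\le1-\rho$ for $j=1,\dots,n$, at some reference level 1. Take any model for $(\theta,\gamma)$ such that*

$$E\min(\delta_a,1-\delta_a)\ge K_G\tau^*/\rho\quad\text{for all }a.$$

*Then there is a model for all of the data with the same $\alpha$.*

Taking $\delta_a=\theta_a$ shows that the tables for $B,C_1,\dots,C_n$ are compatible whenever $\tau^*\le\rho\min_a\min(\theta_a,1-\theta_a)/K_G$. By Eq.(2) they are incompatible whenever $\tau^*>1/2$. The gap depends on the prevalences but not on $\ell$ or $n$.

## 5 Weakly Associated Outcomes

We now ask for the most that $n$ other outcomes can achieve. Start with any study, with instrument levels $s\in\mathcal S$ and data $(\theta_s,\gamma_s)$. Call these the *core* data, and fix numbers $\varepsilon_s\in[0,1/2]$.

An *extension* of the study splits each level $s$ into finitely many levels $a$, possibly just one, for example by typing further variants. It leaves the risks of $B$ and $C$ as they were, and adds $n$ other outcomes:

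$$\theta_a=\theta_s,\qquad\gamma_a=\gamma_s,\qquad|\gamma_{aj}-\tfrac12|\le\varepsilon_s\qquad\text{for each }a\text{ within }s.$$

The splitting alone does not change $[\alpha^-,\alpha^+]$, so any gain is due to the other outcomes. The *factorial extension* has levels $(s,v)$ with $v\in\{-1,1\}^n$, and

$$\gamma_{(s,v)j}=\tfrac12+\varepsilon_sv_j.$$

It has $n$ further binary variants, each associated with one of the other outcomes.

Let $V$ be uniform on $\{-1,1\}^n$, let $S_n=\sum_jV_j$, and define

$$J_n(p)=\max\big\{E[f(V)S_n]:\ 0\le f\le1,\ Ef(V)=p\big\}. \tag{4}$$

The maximum is attained by a function $f_p$ of $S_n$ that equals 1 above a threshold and 0 below it. Hence $J_n$ is concave and piecewise linear, and vanishes at 0 and 1. Its successive slopes are $n,n-2,\dots,-n$, on intervals of lengths $2^{-n}\binom nk$, $k=0,\dots,n$. We call the interior endpoints of these intervals its *breakpoints*.

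Let $\mathcal I$ be the set of values of $\alpha$ over the models for the core data that satisfy

$$E\,J_n(\delta_s)\ge n\varepsilon_s\qquad\text{for all }s. \tag{5}$$

**Theorem 4.** *The identified set of every extension contains $\mathcal I$. The identified set of the factorial extension equals $\mathcal I$. Both statements remain true if the core data include the joint distribution of $C$ and $B$ at each level.*

The proof is in Appendix C. Since $J_n$ is concave, Eq.(5) limits the variation of $\delta_s$ with $U$. It is a restriction on the strength of confounding, of the kind usually postulated in a sensitivity analysis. The theorem says that other outcomes of this strength can establish this restriction and can never give narrower bounds than it does.

To compute $\mathcal I$, replace each $\delta_s$ by a random endpoint of its linear piece, and each $\eta_b$ by a Bernoulli variable, preserving conditional means. This gives a linear programme with $4(n+2)^{|\mathcal S|}$ variables. The direct polytope method would start from $2^{|\mathcal S|2^n}4^{n+1}$ extreme configurations.

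By Jensen's inequality the left side of Eq.(5) is at most $J_n(\theta_s)$. The critical association is therefore $J_n(\theta_s)/n$. By the central limit theorem this is asymptotic to $\phi\{\Phi^{-1}(\theta_s)\}/\sqrt n$, where $\phi$ and $\Phi$ are the standard normal density and distribution function.

**Corollary 5.** *Let $0<\theta_s<1$ and $\varepsilon_s=\mu J_n(\theta_s)/n$ for all $s$.*

*(a) If $\mu>1$, the factorial extension is incompatible.*

*(b) If $\mu\le1$, then for any levels $s,t$ every $\alpha$ in the identified set of the factorial extension satisfies*

$$|\gamma_t-\gamma_s-\alpha(\theta_t-\theta_s)|\le2n^{-1/2}+\sqrt{2(1-\mu)}.$$

*If $\theta_s$ and $\theta_t$ are breakpoints, the right side may be replaced by $(1-\mu)\{J_n(\theta_s)+J_n(\theta_t)\}$. For distinct breakpoints and $\mu=1$, therefore,*

$$\alpha=\frac{\gamma_t-\gamma_s}{\theta_t-\theta_s}. \tag{6}$$

*(c) Suppose that $\mu\le1$ and that $\gamma_s=c_0+(c_1-c_0)\theta_s$ for some $c_0,c_1\in[0,1]$. Then every extension is compatible, and its identified set contains*

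$$\mu(c_1-c_0)+(1-\mu)[\alpha^-,\alpha^+].$$

Part (c) shows that the threshold $\mu=1$ is exact. For such core data, no design with weaker associations can remove more than a fraction $\mu$ of the width.

At the threshold the instrument can be as weak as we please. Take $n$ even and

$$\beta_n=2^{-n-1}\binom n{n/2}\sim(2\pi n)^{-1/2}.$$

The points $1/2\pm\beta_n$ are breakpoints, and $J_n$ equals $n\beta_n$ at both. Now take $n+1$ binary variants. Let the first give $B$ the risks $1/2\pm\beta_n$, and let each of the others give one other outcome the same risks. Then Eq.(6) holds for every outcome $C$ that is compatible with these tables. If the risk of $C$ also depends on $v$, we use its average over $v$ in Eq.(6).

When $\theta_s=1/2$ the critical association is $2^{-n}\binom{n-1}{\lfloor(n-1)/2\rfloor}$, which is the optimal advantage found by Ambainis et al. (2008). It is strictly smaller for even $n$ than for $n-1$. So for every even $n$ there are $n$ outcomes that are incompatible although any $n-1$ of them are compatible. For example, 100 outcomes with risks 0.46 and 0.54 can refute the model.

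## 6 Tri-variate Data

It is natural to compare the study of other outcomes with the alternative of recording $C$ and $B$ on the same subjects. The numbers below are illustrative.

### 6.1 Example 1

Let $A$ be binary, with $\theta=(0.45,0.55)$ and $\gamma=(0.01,0.02)$, and let one other outcome have risks $(0.3,0.7)$. For the trivariate table, suppose that every subject with $C=1$ is exposed. The sharp bounds are as follows.

| Data | Bounds |
|---|---|
| $(B\mid A)$, $(C\mid A)$ | $-0.46\le\alpha\le0.47$ |
| $(C,B\mid A)$ | $-0.43\le\alpha\le0.47$ |
| $(B\mid A)$, $(C\mid A)$, $(C_1\mid A)$ | $-0.33\le\alpha\le0.33$ |

### 6.2 Example 2

Let $\theta=(1/4,3/4)$ and $\gamma=(0.3,0.5)$, and take the factorial extension with $n=2$ and $\varepsilon_1=\varepsilon_2=\varepsilon\le1/4$. Here $J_2(p)=\min\{2p,1/2,2(1-p)\}$, both values of $\theta$ are breakpoints, and $\mu=4\varepsilon$. For the trivariate table, let $C$ have risk 0.2 in the unexposed and 0.6 in the exposed at every level.

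| Data | Bounds |
|---|---|
| $(B\mid A)$, $(C\mid A)$ | $-0.30\le\alpha\le0.70$ |
| $(C,B\mid A)$ | $0.05\le\alpha\le0.55$ |
| All pairwise tables, $\varepsilon=1/4$ | $\alpha=0.40$ |

For smaller $\varepsilon$, Corollary 5(b) gives $|\alpha-0.4|\le2-8\varepsilon$.

The gain need not be confined to values near the threshold. Keep $\theta$, but let $\gamma=(0,0)$. The sharp bounds are then $\pm(1/4-\varepsilon)$, which improve linearly from $\varepsilon=0$.

To see this, note that $y>0$ now requires $\delta_2=0$. Eq.(5) gives $\varepsilon\le E[(1-\delta_2)1\{\delta_2>0\}]=1/4-P(\delta_2=0)$, so $\alpha\le q=1/4-\varepsilon$. For equality, give a fraction $q$ of the population $\delta_1=\delta_2=\eta_0=0$ and $\eta_1=1$. Give the rest $\delta_s=\theta_s/(1-q)$ and $\eta_0=\eta_1=0$. The lower bound follows by relabelling $B$.

### 6.3 Example 3

The factorial design has exponentially many levels, but linearly many are enough. Let $N=4^k$ and $n=N-1$. Let $R$ be the $k$th Kronecker power of $\frac12\mathbf 1\mathbf 1^{\mathsf T}-I_4$, with rows and columns indexed by $0,\dots,n$. It is orthogonal, with entries $\pm N^{-1/2}$. Take $2N$ levels $(i,e)$, where $e=\pm1$, and

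$$\gamma_{(i,e)j}=\tfrac12+\tfrac12eR_{ij},\qquad j=0,\dots,n.$$

These data are compatible. Let $Y$ be a uniformly chosen row of the Sylvester–Hadamard matrix of order $N$, so that $Y_0=1$ and $E\,YY^{\mathsf T}=I$. We have $RY=\pm Y$, as is checked directly for $k=1$ and follows for all $k$ by taking Kronecker powers. The required model is

$$\delta_{(i,e)}=\tfrac12\{1+e(RY)_i\},\qquad \eta_{bj}=\tfrac12\{1+(2b-1)Y_j\}.$$

With uniform $\pi$ and $\lambda$, the matrix $M$ has $N$ singular values equal to $1/(2N)$. So $\tau=1/2$ and $\sigma=0$. By Theorem 2, the effect on every compatible outcome $C$ is identified, although every risk in the table is $1/2\pm1/(2\sqrt N)$.

Trivariate data without the other outcomes can do much worse. Suppose that $C\perp\!\!\!\perp A\mid B$. One model for the trivariate table takes $T$ uniform on $[0,1]$, $\delta_a=1\{T\le\theta_a\}$ and $\eta_b=P(C=1\mid B=b)$. We may alter $\eta_1$ freely where $T>\max_a\theta_a$, and $\eta_0$ where $T\le\min_a\theta_a$. The sharp trivariate bounds therefore have width at least

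$$1-\big(\max_a\theta_a-\min_a\theta_a\big).$$

This is $1-N^{-1/2}$ here, and $1-2\beta_n$ for the design at the end of §5. In both cases the pairwise tables give width 0.

## 7 Conclusion and Discussion

Bounds that are sharp for the data on one outcome need not be sharp for a collection of pairwise studies. The outcomes share one exposure, and so each restricts the confounding faced by the others. For outcomes with risks near $1/2$, Theorem 4 gives the full extent of this restriction. In the critical case it yields the estimand of the linear theory without the linearity.

The price is that the exclusion restriction must hold for every outcome used, and all of the studies must describe the same population. The gains come from patterns of association that are not proportional to the association with $B$. A linear analysis would attribute such patterns to pleiotropy, and in a given application that may be the right explanation. Eq.(2) can show that heterogeneous responses to a valid instrument cannot account for them, but it cannot show the reverse. Exact identification occurs on the boundary of the model, so the bounds in Eq.(3) and Corollary 5(b) are more relevant to practice than the point values.

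We have treated the tables as known, and have not addressed sampling error. For an arbitrary table with many levels, the bounds of §4 are valid but need not be sharp. The exact constant in Theorem 4 for outcomes with prevalence far from $1/2$ also remains open. Appendix C determines it to within a factor that does not depend on $n$.

## A Appendix: The Binary Instrument

We prove Theorem 1 by fixing the distribution of compliance types, as Richardson and Robins (2010) do for trivariate data.

**Compatibility.** Replacing each $\delta_a$ by a Bernoulli variable with that conditional mean leaves Eq.(1) unchanged, so we may take $\delta_a\in\{0,1\}$. Label the types $(\delta_1,\delta_2)=(0,0),(1,1),(0,1),(1,0)$ by $0,1,c,d$. With $w=P(\delta_1\ne\delta_2)$ and $\Delta=\theta_2-\theta_1$, their probabilities are

$$p_0=1-\bar\theta-\frac w2,\qquad p_1=\bar\theta-\frac w2,\qquad p_c=\frac{w+\Delta}2,\qquad p_d=\frac{w-\Delta}2.$$

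Thus $w$ can take any value in $[|\Delta|,\,2\min(\bar\theta,1-\bar\theta)]$.

Only the means of the $\eta$'s within types enter Eq.(1), and these can be chosen separately for each outcome. The risk pairs available to an outcome form the set $(1-w)\{(t,t):0\le t\le1\}+w[0,1]^2$. This is the part of the unit square in which the coordinates differ by at most $w$. The compatibility condition follows, and the other outcomes impose exactly $w\ge D$.

**Reduction of the upper bound.** For each type $t$ let $e_t=E[\eta_0;\text{type }t]$ and $f_t=E[1-\eta_1;\text{type }t]$. These range freely over $[0,p_t]$, and $1-\alpha=\sum_t(e_t+f_t)$. Put $r_a=\gamma_a-\theta_a$ and $m=e_0-f_1$. The equations for $\gamma_1$ and $\gamma_2$ become

$$r_1-m=e_c-f_d,\qquad r_2-m=e_d-f_c.$$

For given $w$ and $m$, the least value of $1-\alpha$ is therefore

$$F(m)=|m|+|r_1-m|+|r_2-m|.$$

The feasible $m$ are those in $I(w)\cap K(w)$, where $I(w)=[-p_1,p_0]$ and

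$$K(w)=\{m:\ -p_d\le r_1-m\le p_c,\ \ -p_c\le r_2-m\le p_d\}.$$

The interval $K(w)$ grows with $w$.

**Validity.** We have $F(m)\ge r_1+r_2-m\ge r_1+r_2-p_0$, and likewise $F(m)\ge-r_1-r_2-p_1$. Substituting $r_1+r_2=2\bar\gamma-2\bar\theta$ and $w\ge D$ gives the two new upper bounds.

**Sharpness.** Let $(m^*,w^*)$ attain $\alpha^+$ when the other outcomes are ignored. If $w^*\ge D$, then $\alpha^+$ is still attained.

Otherwise set $w=D$. Since $D>w^*\ge|\gamma_2-\gamma_1|$, the data on $C$ can be fitted with this $w$. So $K(D)$ meets $I(D)$, and it also contains $m^*$. It therefore contains the point $m'$ of $I(D)$ nearest to $m^*$.

If $F(m')\le F(m^*)$, then $\alpha^+$ is attained. If not, suppose first that $m^*>m'=p_0\ge0$. The convex function $F$ then has a negative right derivative at $m'$, which requires $r_1,r_2>m'$. Hence $F(m')=r_1+r_2-p_0$, and one new bound is attained. In the same way, $m^*<m'=-p_1$ gives $F(m')=-r_1-r_2-p_1$, and the other is attained.

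Relabelling $B$ sends $\bar\theta$ to $1-\bar\theta$ and $\alpha$ to $-\alpha$, which gives the lower bound. ∎

## B Appendix: The Trace Norm

**Proof of Theorem 2.** Given a model, put $p=\sum_a\pi_a\delta_a$ and define random vectors by $X_a=\sqrt{\pi_a}(\delta_a-p)$ and $Y_j=\sqrt{\lambda_j}\,y_j$. By Eq.(1), $M=E\,XY^{\mathsf T}$. Also $\|Y\|\le1$ and

$$E\|X\|^2\le E\,p(1-p)\le\bar\theta(1-\bar\theta).$$

The operator norm of $O$ is at most 1, and $\tau=\mathrm{tr}(O^{\mathsf T}M)=E\langle O^{\mathsf T}X,Y\rangle$. Hence

$$0\le E\|O^{\mathsf T}X-\tau Y\|^2\le\bar\theta(1-\bar\theta)-2\tau^2+\tau^2=\sigma^2,$$

which proves Eq.(2).

Coordinate 0 of $O^{\mathsf T}X$ is $Z=\sum_a\pi_az_a(\delta_a-p)$, and $Y_0=\sqrt{\lambda_0}$ is constant. So $\mathrm{Var}\,Z\le E(Z-\tau\sqrt{\lambda_0})^2\le\sigma^2$. By Eq.(1), $EZ=\mathrm{Cov}_\pi(z,\theta)$ and $E(Zy)=\mathrm{Cov}_\pi(z,\gamma)$. The left side of Eq.(3) is thus $|\mathrm{Cov}(Z,y)|$. Since $\mathrm{Var}\,y\le1-\alpha^2$, Eq.(3) follows from the Cauchy–Schwarz inequality.

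If $\sigma=0$, then $\mathrm{Cov}_\pi(z,\theta)=\tau\sqrt{\lambda_0}$, which is positive in the stated case. ∎

**Proof of Proposition 3.** We use two known facts about a real matrix $G$.

1. Suppose that $(\sqrt{\pi_a\lambda_j}\,G_{aj})$ has trace norm at most 1 for all probability vectors $\pi,\lambda$. Then $G_{aj}=\langle u_a,v_j\rangle$ for vectors of length at most 1 (see Lee et al., 2008).
2. For such $G$ there are random signs $\xi_a,Y_j$ with $E\,\xi_aY_j=G_{aj}/K_G$. This is Grothendieck's inequality (see Krivine, 1979). Multiplying all of the signs by one independent fair sign gives them mean zero.

Let $G_{aj}=\gamma_{aj}-\gamma_{1j}$ for $j\ge1$. Given $\pi$, let $\pi'$ be the average of $\pi$ and the point mass at level 1. For any vector $g$ with $\pi'$-mean $\bar g$,

$$\sum_a\pi_a(g_a-g_1)^2\le2\sum_a\pi_a(g_a-\bar g)^2+2(g_1-\bar g)^2=4\,\mathrm{Var}_{\pi'}(g).$$

Apply this to all linear combinations of the columns. By the minimax characterisation of singular values, each singular value of $(\sqrt{\pi_a\lambda_j}\,G_{aj})$ is at most twice the corresponding one of the matrix $M$ formed from $(\pi',\lambda)$. Its trace norm is therefore at most $2\tau^*$.

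If $\tau^*=0$, then $G=0$ and we take $\eta_{bj}=\gamma_{1j}$. Otherwise the two facts give mean-zero signs, which we take independent of $U$, with $E\,\xi_aY_j=G_{aj}/(2K_G\tau^*)$. Choose $k_a\in[0,1]$ such that $k_aE\min(\delta_a,1-\delta_a)=K_G\tau^*/\rho$. Put

$$\delta_a'=\delta_a+k_a\min(\delta_a,1-\delta_a)\,\xi_a,\qquad\eta_{bj}=\gamma_{1j}+\rho(2b-1)Y_j.$$

These lie in $[0,1]$. Since $E(\delta_a'\mid U)=\delta_a$, the values of $\theta$, $\gamma$ and $\alpha$ are unchanged. Finally $E(\eta_{0j}+\delta_a'y_j)=\gamma_{1j}+G_{aj}=\gamma_{aj}$. ∎

## C Appendix: The Narrowest Bounds

**Proof of Theorem 4.** We first show that the identified set of the factorial extension lies in $\mathcal I$. For $f:\{-1,1\}^n\to[0,1]$ with mean $p$, and any $x\in[-1,1]^n$,

$$E\Big[f(V)\sum_jV_jx_j\Big]\le J_n(p). \tag{7}$$

Indeed the left side is linear in $x$, so it is largest at a vector of signs. For such a vector, Eq.(7) follows from Eq.(4) by changing the signs of the $V_j$.

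Take a model for the factorial extension, and put $\bar\delta_s=2^{-n}\sum_v\delta_{(s,v)}$. Averaging Eq.(1) over $v$ shows that $(\bar\delta_s,\eta_0,\eta_1)$ is a model for the core data, with the same $\alpha$. Now multiply the equation for $\gamma_{(s,v)j}$ by $v_j$, average over $v$ and sum over $j$. The terms in $\eta_{0j}$ vanish, leaving

$$n\varepsilon_s=E\Big[2^{-n}\sum_v\delta_{(s,v)}\sum_jv_jy_j\Big]\le E\,J_n(\bar\delta_s),$$

where Eq.(7) is applied at each value of $U$. This is Eq.(5).

Conversely, take any extension and any core model satisfying Eq.(5). Enlarge $U$ by an independent vector $Y$, uniform on $\{-1,1\}^n$, and put

$$\eta_{bj}=\tfrac12\{1+(2b-1)Y_j\}.$$

Let $K_s=E\,J_n(\delta_s)/n$, so that $K_s\ge\varepsilon_s$. For a level $a$ within $s$, choose $t_j\in[-1,1]$ with $\gamma_{aj}-1/2=t_jK_s$. Let $T$ be a vector of independent signs with means $t_j$, independent of $(U,Y)$, and define

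$$\delta_a'=E\big[f_{\delta_s}(T_1Y_1,\dots,T_nY_n)\ \big|\ U,Y\big].$$

The vector $(T_jY_j)_j$ is uniform and independent of $(T,U)$. By the symmetry of $f_p$, we have $E[f_p(V)V_j]=J_n(p)/n$ for each $j$. Writing $Y_j=T_j(T_jY_j)$, we obtain

$$E(\delta_a'\mid U)=\delta_s,\qquad E(\delta_a'Y_j\mid U)=t_jJ_n(\delta_s)/n.$$

The first identity shows that $\theta_a$ and $\gamma_a$ are reproduced, and $\alpha$ is unchanged because $\eta_0$ and $\eta_1$ are. The second gives $E(\eta_{0j}+\delta_a'y_j)=1/2+t_jK_s=\gamma_{aj}$. So $\alpha$ is in the identified set of the extension.

The trivariate probabilities $E(\delta_a\eta_1)$ and $E\{(1-\delta_a)\eta_0\}$ are also affine in $\delta_a$, so both constructions preserve them. ∎

Suppose that the centre $1/2$ for outcome $j$ is replaced by $\rho_j\in[\rho,1-\rho]$. The first half of the proof is unchanged. The second half holds with $\eta_{bj}=\rho_j+\rho(2b-1)Y_j$, provided that $\varepsilon_s$ in Eq.(5) is replaced by $\varepsilon_s/(2\rho)$.

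**Proof of Corollary 5.** Part (a) follows from Theorem 4 and $E\,J_n(\delta_s)\le J_n(\theta_s)$.

For (b), take a core model satisfying Eq.(5). By Eq.(1),

$$|\gamma_t-\gamma_s-\alpha(\theta_t-\theta_s)|=\big|E[(\delta_t-\theta_t)y]-E[(\delta_s-\theta_s)y]\big|\le E|\delta_t-\theta_t|+E|\delta_s-\theta_s|.$$

If $\theta_s$ is a breakpoint, let $q$ be the mean of the two adjacent slopes. These differ by 2, so

$$J_n(p)\le J_n(\theta_s)+q(p-\theta_s)-|p-\theta_s|.$$

Putting $p=\delta_s$ and taking expectations gives $E|\delta_s-\theta_s|\le(1-\mu)J_n(\theta_s)$.

In general, let $q$ be a supergradient of $J_n$ at $\theta_s$. Each linear piece has length at most $h=n^{-1/2}$. So at distance $x$ from $\theta_s$, the slope differs from $q$ by at least $2(x/h-1)_+$. Integrating,

$$J_n(p)\le J_n(\theta_s)+q(p-\theta_s)-h^{-1}\big(|p-\theta_s|-h\big)_+^2.$$

The Cauchy–Schwarz inequality in Eq.(4) gives $J_n\le\sqrt n/2$. Therefore

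$$E\big(|\delta_s-\theta_s|-h\big)_+^2\le h(1-\mu)J_n(\theta_s)\le(1-\mu)/2,$$

and $E|\delta_s-\theta_s|\le h+\sqrt{(1-\mu)/2}$. Adding the bounds for $s$ and $t$ proves (b).

For (c), use the core model $\delta_s=\theta_s$, $\eta_b=c_b$ with probability $\mu$, and an arbitrary core model with probability $1-\mu$. The mixture fits the core data. Since $J_n\ge0$, it has $E\,J_n(\delta_s)\ge\mu J_n(\theta_s)=n\varepsilon_s$. Its effect ranges over the stated interval, and Theorem 4 completes the proof. ∎
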